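\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calT}{\mathcal T}
\newcommand{\calF}{\mathcal F}
\newcommand{\Pj}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Distributional Matrix Completion for Many Kernels at Once\\ Is as Hard as Two-Sample Testing}
\author{Claude}
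\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Wong complete a low-rank matrix of distributions at the rate of scalar matrix completion, with error measured by one kernel that is fixed before fitting. We determine how far this guarantee extends when one completed matrix has to be accurate for each kernel in a family. Consider an $m\times m$ matrix with incoherent factors and $n$ samples in total. For every family of bounded kernels, we show that completion by reweighting the observed entries is equivalent to two-sample testing with $n$ samples at level $e^{-m}$, up to logarithmic factors in $n$ and $m$. For concrete families we prove matching lower bounds against all estimators. Up to logarithms, the scalar rate $m/n$ holds for any $e^m$ kernels at once, and it can fail for more. For all kernels on $q$ points the minimax rate is $m/n+\sqrt{mq}/n+q\sqrt m/n^{3/2}$. For all kernels with Lipschitz feature maps on $[0,1]^d$ it is $m/n+(m/n^3)^{1/d}$. On an infinite sample space no estimator is uniformly consistent for all kernels, even at Tucker rank $(2,2,2)$.
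\end{abstract}

\section{Introduction}
A bounded $m\times m$ matrix of fixed rank can be estimated from $n$ noisy entries with mean squared error about $m/n$ \citep{klopp}. In distributional matrix completion, each entry is a probability distribution, seen through a few samples or not at all. \citet{ww} represent the entries by kernel mean embeddings and impose a low Tucker rank. With a bounded number of samples per entry, their bound on the average squared maximum mean discrepancy (MMD) is again $m/n$ up to logarithms, whatever the bounded kernel and the sample space. Their estimator depends on the kernel. In this work we ask whether one estimator can meet the guarantee for many kernels.

The question matters because the main reason to complete distributions is to reuse the result. Suppose that an agency publishes a completed table of trip distributions between pairs of locations. One user wants a mean, another a tail probability, and a third an expected cost that the agency has never heard of. Any one of these tables could be completed by a scalar method. The published table is meant to serve them all. For a single distribution this costs nothing: the empirical measure has expected squared MMD at most $1/n$ for every kernel bounded by one.

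Earlier work does not settle whether the same is true of a matrix. \citet{feitelberg} introduced the problem with this kind of reuse as a motivation. They treat one-dimensional distributions in the Wasserstein distance, with many samples per entry. \citet{choi} and \citet{ww} fix the kernel. A similar order of quantifiers appears for loss functions in omniprediction \citep{gopalan}. We know of no earlier lower bound for completing many statistics with one estimate.

We show that reuse has a price, and that the price is set by a testing problem. Given a family of kernels, consider testing whether two distributions are equal or are far apart in the MMD of some member. Any estimator that reweights the observed entries, as that of Wang and Wong does, yields such a test with false positive probability $e^{-cm}$ (Theorem~\ref{thm:lower}). Conversely, any such test of slightly smaller level yields an estimator (Theorem~\ref{thm:upper}). For the main examples, a direct argument extends the lower bound to all estimators (Theorem~\ref{thm:all}). On a sample space of $q\ge m$ points, for instance, one kernel needs about $m$ samples and recovery in total variation needs at least of order $q$. Serving every kernel needs about $m^{1/3}q^{2/3}$.

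The lower bounds rest on linearity. A completed matrix answers each query by integration, so its answers lie essentially in one proper subspace of $\R^{m\times m}$. Such a subspace is close to only an exponentially small fraction of the rank-one sign matrices. The estimator must therefore learn of order $m$ bits about the factors, without being told which statistic reveals them.

\section{Problem Setup}
Let $\mathcal X$ be a standard Borel space and $\rho=(\rho_{ij})$ an $m\times m$ matrix of distributions on it. Each entry $e=(i,j)$ belongs to the observed set $\Omega$ independently with probability $p$. For $e\in\Omega$ we receive $N$ independent draws from $\rho_e$, with empirical measure $\hat P_e$. The expected number of samples is
\[
n=pm^2N.
\]

All kernels are measurable, have a separable reproducing kernel Hilbert space $\mathcal H_K$, and satisfy $K(x,x)\le1$. For finite signed measures, $\MMD_K(P,Q)=\|\int K(x,\cdot)\,d(P-Q)(x)\|_{\mathcal H_K}$. A statistic $f$ with $|f|\le1$ corresponds to the kernel $f\otimes f$, whose MMD is $|Pf-Qf|$.

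An estimator $\hat\rho$, possibly randomized, returns a matrix of finite signed measures. Given a family $\calK$ of kernels and the model $\mathcal M$ of Section~\ref{sec:model}, its risk is
\begin{equation}\label{eq:risk}
R_\calK(\hat\rho)=\sup_{\rho\in\mathcal M}\ \sup_{K\in\calK}\ \EE\,\frac1{m^2}\sum_{i,j}\MMD_K^2(\hat\rho_{ij},\rho_{ij}).
\end{equation}
The supremum over kernels is outside the expectation, so the kernel is never chosen to exploit the sample. Wang and Wong's loss is the case $|\calK|=1$.

Following \citet{sriper}, put $\MMD_\calK=\sup_{K\in\calK}\MMD_K$. Thus $\MMD_\calK(P,Q)=\sup_{f\in\calF}|Pf-Qf|$, where $\calF$ is the union of the unit balls of the spaces $\mathcal H_K$. Every $f\in\calF$ satisfies $|f|\le1$.

\begin{definition}
The \emph{testing radius} $\epsilon_\calK(\nu,t)$ is the infimum of the $\epsilon>0$ for which some test, given $\lfloor\nu\rfloor$ draws from each of $P$ and $Q$, rejects with probability at most $e^{-t}$ whenever $P=Q$, and with probability at least $1/2$ whenever $\MMD_\calK(P,Q)>\epsilon$.
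\end{definition}

\section{Low Rank Modeling}\label{sec:model}
For a bounded function $f$, let $A_f=(\rho_{ij}f)_{i,j}$ be its matrix of expectations, and define $\hat A_f$ from $\hat\rho$ in the same way. Write $\Pj_U$ for the orthogonal projection onto a subspace $U$, and $\Pj_U^\perp=I-\Pj_U$. Fix a constant $\gamma\ge3$.

\begin{definition}
A subspace $U\subseteq\R^m$ is \emph{incoherent} if it contains the all-ones vector $\one$ and $\max_i(\Pj_U)_{ii}\le\gamma/m$. The model $\mathcal M$ consists of the $\rho$ for which there are incoherent $U^*,V^*$ with $A_f\in U^*\otimes V^*$ for every bounded measurable $f$.
\end{definition}

Containing $\one$ is no restriction, since $f\equiv1$ gives $A_f=\one\one^\tp$. An incoherent subspace has dimension at most $\gamma$. Hence the measures $\rho_{ij}$ span at most $\gamma^2$ dimensions, and under every kernel the embedded matrix has Tucker rank at most $(\gamma,\gamma,\gamma^2)$ in the sense of \citet{ww}. Lower bounds over $\mathcal M$ therefore apply to their model.

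Our lower bounds use only matrices with two distinct entries:
\begin{equation}\label{eq:block}
\rho_{ij}=\frac{P+Q}2+z_{ij}\frac{P-Q}2,\qquad z=uv^\tp,\quad u,v\in\{\pm1\}^m.
\end{equation}
These have Tucker rank at most $(2,2,2)$. Call $z$ \emph{balanced} if each sign occupies at least a third of $u$ and of $v$. In that case $\rho\in\mathcal M$. For uniform independent $u,v$, the matrix $z$ is balanced with probability $1-o(1)$.

\section{Estimation}\label{sec:est}
\begin{definition}
A \emph{weighting estimator} has the form $\hat\rho_{ij}=\sum_{e\in\Omega}W_e(i,j)\hat P_e$, where the real matrices $W_e$ may depend on all the data in any way.
\end{definition}

The estimator of \citet{ww} is the embedding of a weighting estimator, however its kernel and its positive tuning parameters are chosen. To see this, project every entry onto the span of the empirical embeddings, as in their representer theorem. This increases neither the loss nor any of the norms in their program. It strictly decreases the nuclear norm of the first unfolding unless it changes nothing.

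We now build a weighting estimator from a two-sample test. For constants $C_1,C_2,c_3$ depending on $\gamma$, put
\[
\ell=\lceil C_1\log m\rceil,\qquad t=C_2m\log m,\qquad \nu=\lfloor c_3n/\log m\rfloor .
\]
Fix $\epsilon>\epsilon_\calK(\nu,t)$ and a test that achieves it. Send each observed entry to $\Omega_1$ with probability $1/(8\gamma)$, and otherwise to $\Omega_2$.

\paragraph{Step 1: testing a contrast.}
Given a finite collection of points with labels $\pm1$, form $\ell$ disjoint random batches, each with $\nu$ points of either label. Let $\phi$ be the probability that the test rejects on at least one batch, with $\phi=0$ if there are too few points. Let $\bar\phi$ be the average of $\phi$ when each label is flipped independently with probability $1/4$.

Keep each sample from $\Omega_1$ with probability $1/2$, once and for all. A \emph{contrast} is a vector $\omega\in[-1,1]^{\Omega_1}$ with sum zero. To test it, give each kept sample from entry $e$ an independent label with mean $\omega_e$. Reject $\omega$ if $\bar\phi>e^{-t/2}$.

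\paragraph{Step 2: choosing subspaces.}
Take an $m^{-4}$-net of the incoherent subspaces, in the operator norm of their projections, of size $e^{O(m\log m)}$. For a pair $(U,V)$ from the net, let $\Pi X\in U\otimes V$ be the least squares fit to a matrix $X$ on $\Omega_1$. The contrasts of the pair are
\begin{equation}\label{eq:contrast}
\omega=\frac1{3\gamma}\bigl(ab^\tp-\Pi(ab^\tp)\bigr)\big|_{\Omega_1},\qquad a,b\in\{\pm1\}^m.
\end{equation}
Choose a pair none of whose contrasts is rejected.

\paragraph{Step 3: fitting.}
Let $\calT=U\otimes\R^m+\R^m\otimes V$, and check that
\begin{equation}\label{eq:gram}
\sum_{e\in\Omega_2}X_e^2\ge\frac p8\|X\|_F^2\qquad\text{for all }X\in\calT.
\end{equation}
Least squares on $\Omega_2$ is then a linear map from $\R^{\Omega_2}$ to $\calT$. Apply this map to $(\hat P_e)_{e\in\Omega_2}$ to obtain $\hat\rho$. If any step cannot be carried out, set $\hat\rho=0$.

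\begin{remark}
Selecting from a net by tests goes back to Le Cam and \citet{birge}. Here the tests select only subspaces, because the distributions themselves may be too complex to learn. We raise their power by smoothing and reverse hypercontractivity, a device that \citet{liu} use for converses in information theory. The space $\calT$ is the tangent space of \citet{cr}. It makes the bias a product of a row error and a column error, as in doubly robust estimation \citep{dwivedi}. Step 2 takes exponential time, and the purpose of the estimator is to show that the lower bounds are sharp.
\end{remark}

\section{Theoretical Guarantees}
Throughout, $m$ exceeds a sufficiently large constant. The constants $c,C$ and those hidden in $\lesssim$ and $\gtrsim$ depend only on $\gamma$, and on $s,d$ in Corollary~\ref{cor}(c).

\begin{assumption}\label{ass:lower}
$1/m\le p\le1/2$.
\end{assumption}
\begin{assumption}\label{ass:upper}
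$pm\ge C\log m$ for a sufficiently large $C$, and $N\le pm$.
\end{assumption}

Assumption~\ref{ass:lower} says that a typical row has some data and that a constant fraction of the entries is missing. Assumption~\ref{ass:upper} is used only for the upper bound, so the lower bounds hold for every $N$. We first treat an arbitrary family.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:lower}, for every family $\calK$ and every weighting estimator,
\[
R_\calK(\hat\rho)\ge\tfrac1{100}\,\epsilon_\calK^2(2n,\;cm).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:lower} and~\ref{ass:upper}, for every family $\calK$ there is a weighting estimator with
\[
R_\calK(\hat\rho)\lesssim\epsilon_\calK^2\Bigl(\frac{cn}{\log m},\;Cm\log m\Bigr)+\frac mn.
\]
\end{theorem}

The term $m/n$ is redundant if $\calK$ separates some pair $P_0,P_1$ by a constant. Indeed, take for $P,Q$ their mixtures with weights $(1\pm\delta)/2$. The data then have divergence at most $2\nu\delta^2$ from data drawn from the even mixture. Fact (F1) of Appendix~\ref{app:facts} gives $\epsilon_\calK^2(\nu,t)\gtrsim\min\{1,t/\nu\}$ for $t\ge2$.

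Next, we remove the restriction to weighting estimators for families that contain a cube of statistics.

\begin{theorem}\label{thm:all}
Let $\mathcal X$ contain $2q$ distinct points, named $(x,\sigma)$ for $x\in[q]$ and $\sigma=\pm1$. Let $\psi_1,\dots,\psi_q$ be functions on $\mathcal X$ with $\psi_x(x',\sigma)=\alpha\sigma1\{x=x'\}$, where $\alpha>0$. Put $f_w=\sum_xw_x\psi_x$, and suppose that $f_w\otimes f_w\in\calK$ for all $w\in\{-1,0,1\}^q$. Under Assumption~\ref{ass:lower}, every estimator satisfies
\[
R_\calK(\hat\rho)\gtrsim\alpha^2\min\Bigl\{1,\ \frac mn+\frac{\sqrt{mq}}n+\frac{q\sqrt m}{n^{3/2}}\Bigr\}.
\]
\end{theorem}

Averaging each $f_w\otimes f_w$ with a fixed characteristic kernel loses at most a factor of two. The obstruction is therefore present among characteristic kernels too.

\begin{remark}
Theorem~\ref{thm:lower} needs some restriction on the estimator. Let $\calK$ consist of the kernels $f\otimes f$ for all characters $f$ of $\{\pm1\}^D$. The characters form a basis, so separate estimates of all the $A_f$ can be stored in one matrix of signed measures. This attains the scalar rate. Yet the testing radius is at least $1$ when $D$ is much larger than $n$, because draws from a random subgroup of index two look uniform.
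\end{remark}

\section{Applications}
Let $R_\calK^*$ be the infimum of \eqref{eq:risk} over all estimators.

\begin{corollary}\label{cor}
Let Assumptions~\ref{ass:lower} and~\ref{ass:upper} hold.
\begin{enumerate}
\item[(a)] If $|\calK|\le e^m$, then $R^*_\calK\lesssim(m/n)\log^2m$. For every $q\ge m$ there is a family of at most $3^q$ kernels with $R^*_\calK\gtrsim\min\{1,(m/n)\sqrt{q/m}\}$.
\item[(b)] If $\calK$ consists of all kernels on a set of $q\ge2$ points, then $r\lesssim R^*_\calK\lesssim r\log^2m$, where
\[
r=\min\Bigl\{1,\ \frac mn+\frac{\sqrt{mq}}n+\frac{q\sqrt m}{n^{3/2}}\Bigr\}.
\]
If $\calK$ consists of all kernels on an infinite space, then $R^*_\calK\gtrsim1$.
\item[(c)] Let $0<s\le1$, and let $\calK$ consist of all kernels on $[0,1]^d$ with $\|K(x,\cdot)-K(y,\cdot)\|_{\mathcal H_K}\le\|x-y\|^s$. Then $r\lesssim R^*_\calK\lesssim r\log^4m$, where
\[
r=\frac mn+\Bigl(\frac m{n^3}\Bigr)^{s/d}.
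\]
\end{enumerate}
\end{corollary}

By part (a), the rate in Theorem 5.6 of \citet{ww} can be extended on $\mathcal M$ from one kernel to $e^m$ kernels, and essentially no further. Running their method with the average of the kernels would give a bound larger by a factor of $|\calK|$. In part (c), take $s=1$ and fix $p$ and $N$. The rate is then $m^{-1}+m^{-5/d}$, so all Lipschitz statistics can be served at the scalar rate, up to logarithms, exactly when $d\le5$.

These rates differ from those of learning in the metric $\MMD_\calK$. That metric is total variation in (b), and is equivalent to the Wasserstein distance $W_1$ in (c) with $s=1$. Even a single distribution has squared error at least of order $\min\{1,q/n\}$ and $n^{-2/d}$ in these metrics.

Our upper bounds use incoherence, which Wang and Wong do not assume, and return signed measures, as their estimator does. We have not determined the rates without incoherence, with nonnegative outputs, or in polynomial time.

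\begin{thebibliography}{99}\small
\bibitem[Batu et~al.(2013)]{batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. \emph{J. ACM}, 60, 2013.
\bibitem[Birg\'e(1983)]{birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem[Cand\`es and Recht(2009)]{cr} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem[Choi et~al.(2024)]{choi} K. Choi, J. Feitelberg, C. Chin, A. Agarwal, and R. Dwivedi. Learning counterfactual distributions via kernel nearest neighbors. arXiv preprint, 2024.
\bibitem[Diakonikolas and Kane(2016)]{dk} I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[Diakonikolas et~al.(2021)]{dgkpp} I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. \emph{STOC}, 2021.
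\bibitem[Do~Ba et~al.(2011)]{doba} K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. \emph{Theory Comput. Syst.}, 48, 2011.
\bibitem[Dwivedi et~al.(2022)]{dwivedi} R. Dwivedi, K. Tian, S. Tomkins, P. Klasnja, S. Murphy, and D. Shah. Doubly robust nearest neighbors in factor models. arXiv preprint, 2022.
\bibitem[Feitelberg et~al.(2024)]{feitelberg} J. Feitelberg, K. Choi, A. Agarwal, and R. Dwivedi. Distributional matrix completion via nearest neighbors in the Wasserstein space. arXiv:2410.13112, 2024.
\bibitem[Gopalan et~al.(2022)]{gopalan} P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. \emph{ITCS}, 2022.
\bibitem[Han and Niles-Weed(2024)]{han} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.
\bibitem[Klopp(2014)]{klopp} O. Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli}, 20, 2014.
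\bibitem[Lei and Rinaldo(2015)]{lei} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Liu et~al.(2020)]{liu} J. Liu, R. van Handel, and S. Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.}, 2, 2020.
\bibitem[Mossel et~al.(2013)]{mos} E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Paninski(2008)]{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
\bibitem[Rudelson and Vershynin(2013)]{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem[Sriperumbudur et~al.(2009)]{sriper} B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, and B. Sch\"olkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. \emph{NIPS}, 2009.
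\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Vershynin(2020)]{versh} R. Vershynin. Concentration inequalities for random tensors. \emph{Bernoulli}, 26, 2020.
\bibitem[Wang and Wong(2026)]{ww} J. Wang and R. K. W. Wong. Low-rank distributional matrix completion. arXiv:2606.04176, 2026.
\bibitem[Zacharovas and Hwang(2010)]{zh} V. Zacharovas and H.-K. Hwang. A Charlier--Parseval approach to Poisson approximation and its applications. \emph{Lith. Math. J.}, 50, 2010.
\end{thebibliography}

\appendix
\section{Additional Information on the Results Used}\label{app:facts}
\begin{enumerate}
\item[(F1)] For laws $\mathbb P,\mathbb P_0$ and an event $E$, data processing gives $\mathbb P(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2$.
\item[(F2)] \citep{rv} For uniform $u\in\{\pm1\}^m$ and a fixed matrix $M$,
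\[
\Pr(|u^\tp Mu-\tr M|>y)\le2\exp\bigl(-c\min\{y^2/\|M\|_F^2,\ y/\|M\|\}\bigr).
\]
\item[(F3)] \citep[Theorem 5.2]{lei} If an $m\times m$ matrix $T$ has independent Bernoulli entries with means at most $p$, and $pm\ge\log m$, then $\|T-\EE T\|\le C\sqrt{pm}$ with probability at least $1-m^{-3}$.
\item[(F4)] \citep{tropp} If $X_e$ are independent positive semidefinite $D\times D$ matrices with $\|X_e\|\le b$ and $\sum\EE X_e\succeq aI$, then $\sum X_e\succeq(a/2)I$ with probability at least $1-De^{-a/(8b)}$.
\item[(F5)] \citep{mos} On a finite product probability space, let $\mathsf T$ be the Markov operator that keeps each coordinate with probability $\theta$ and otherwise resamples it. If $b<a<1$ and $\theta\le(1-a)/(1-b)$, then $\|\mathsf T\phi\|_b\ge\|\phi\|_a$ for $\phi\ge0$. With $\theta=2/3$ and $a=-b=1/5$, this reads $\EE(\mathsf T\phi)^{-1/5}\le1/\EE\phi^{1/5}$.
\item[(F6)] \citep{dgkpp} Let $t\ge1$. Given $\nu$ draws from each of two distributions on $q$ points, there is a test with both error probabilities at most $e^{-t}$ between $P=Q$ and
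\[
\|P-Q\|_1^2\ge C\bigl(t/\nu+\sqrt{qt}/\nu+q\sqrt t/\nu^{3/2}\bigr).
\]
\end{enumerate}

\section{Proof}
\subsection{Proof of Theorem~\ref{thm:lower}}
Let $R$ be the risk of a weighting estimator. Given $\lfloor2n\rfloor$ draws from each of $P$ and $Q$, generate uniform independent $u,v$ and a set $\Omega$. Accept if $|\Omega|>1.2pm^2$, which has probability $o(1)$. Otherwise give each $e\in\Omega$ its own $N$ draws, from $P$ if $z_e=1$ and from $Q$ if $z_e=-1$. These are data from \eqref{eq:block}. Run the estimator and put
\[
\calL=\mathrm{span}\bigl(\{\one\one^\tp\}\cup\{W_e:e\in\Omega\}\bigr),\qquad\dim\calL\le0.6m^2+1\le2m^2/3.
\]
Reject if $\dist^2(z,\calL)<m^2/6$, where the distance is in Frobenius norm.

If $P=Q$, then $\calL$ is independent of $z$. By Lemma~\ref{lem:dist}, the test rejects with probability at most $e^{-cm}$.

Suppose that $\MMD_\calK(P,Q)>\epsilon$, where $\epsilon^2>100R$. Choose $K\in\calK$ and $f$ in its unit ball with $Pf-Qf>\epsilon$. We have $\hat A_f\in\calL$ and $A_f\in\frac12(Pf-Qf)z+\calL$. Hence
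\[
\frac{\epsilon^2}4\dist^2(z,\calL)\le\|\hat A_f-A_f\|_F^2\le\sum_{i,j}\MMD_K^2(\hat\rho_{ij},\rho_{ij}).
\]
For balanced $z$, the right side has expectation at most $m^2R$. By Markov's inequality, the test accepts with probability at most $24R/\epsilon^2+o(1)\le1/2$. Thus $\epsilon_\calK^2(2n,cm)\le100R$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We analyze the estimator of Section~\ref{sec:est}. Put $p_1=p/(8\gamma)$ and, for matrices $X,Y$,
\[
\langle X,Y\rangle=\frac1{m^2}\sum_eX_eY_e,\qquad
\langle X,Y\rangle_1=\frac1{p_1m^2}\sum_{e\in\Omega_1}X_eY_e,\qquad
\|X\|_\square=\max_{a,b\in\{\pm1\}^m}\langle ab^\tp,X\rangle.
\]
Write $\|X\|_2^2=\langle X,X\rangle$, and $\|X\|_\infty$ for the largest absolute entry.

\paragraph{The set $\Omega_1$.}
By Chernoff's bound and (F3), the following hold with probability $1-O(m^{-3})$. Every row and column of $\Omega_1$ has between $p_1m/2$ and $2p_1m$ entries, and the indicator matrix of $\Omega_1$ is within $C\sqrt{pm}$ of its mean in operator norm. Fix such an $\Omega_1$.

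If $X$ and $Y$ have rank at most $2\gamma$, their entrywise product has rank at most $4\gamma^2$. Its nuclear norm is therefore at most $2\gamma m\|X\|_\infty\|Y\|_2$, and trace duality gives
\begin{equation}\label{eq:disc}
|\langle X,Y\rangle_1-\langle X,Y\rangle|\le\frac C{\sqrt{pm}}\|X\|_\infty\|Y\|_2.
\end{equation}
For incoherent $U,V$ and $X\in U\otimes V$ we have $\|X\|_\infty\le\gamma\|X\|_2$. So \eqref{eq:disc} gives $\langle X,X\rangle_1\ge\|X\|_2^2/2$. It follows that $\Pi$ is well defined and that, for every matrix $Y$,
\[
\|\Pi Y\|_\infty\le\sqrt2\,\gamma\langle Y,Y\rangle_1^{1/2}\le2\gamma\|Y\|_\infty.
\]
The vectors \eqref{eq:contrast} thus lie in $[-1,1]^{\Omega_1}$. They are orthogonal on $\Omega_1$ to $U\otimes V$, which contains $\one\one^\tp$, so they are contrasts. For large $C_2$ there are at most $e^{t/40}$ of them in all, and Lemma~\ref{lem:tests} applies. Assume that its conclusion holds.

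\paragraph{Some pair survives.}
Let $(U,V)$ be a net pair within $m^{-4}$ of $(U^*,V^*)$. For each of its contrasts and each measurable $g$ with $|g|\le1$,
\[
\Bigl|\sum_{e\in\Omega_1}\omega_eA_g(e)\Bigr|\le m\|A_g-\Pj_UA_g\Pj_V\|_F\le2m^{-2}\le1/N.
\]
So all its contrasts are null in the sense of Lemma~\ref{lem:tests}, and none is rejected.

\paragraph{Every surviving pair has small bias.}
Let $(U,V)$ be the chosen pair. Take $f\in\calF$ and put $\Delta=A_f-\Pi A_f$. No contrast of the pair is far in the sense of Lemma~\ref{lem:tests}. Hence, for all sign vectors $a,b$,
\[
\langle ab^\tp,\Delta\rangle_1=\langle ab^\tp-\Pi(ab^\tp),A_f\rangle_1\le6\gamma\epsilon.
\]
By \eqref{eq:disc}, $\|\Delta\|_\square\lesssim\epsilon+\|\Delta\|_2/\sqrt{pm}$. By incoherence, each of $A_f$ and $\Pi A_f$ is a sum of at most $\gamma^2$ rank-one matrices with entries $O(1)$. So $\|\Delta\|_2^2=\langle A_f-\Pi A_f,\Delta\rangle\lesssim\|\Delta\|_\square$. Together these give
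\begin{equation}\label{eq:cut}
\|\Delta\|_\square\lesssim\epsilon+1/(pm).
\end{equation}

The component of $A_f$ orthogonal to $\calT$ is $M=\Pj_U^\perp A_f\Pj_V^\perp$. Let $(v_l)$ be an orthogonal basis of $V^*$ with $v_l^\tp v_l=m$, so that its entries are at most $\sqrt\gamma$ in absolute value. Since $\Pj_U^\perp A_f=\Pj_U^\perp\Delta$ and the rows of $A_f$ lie in $V^*$,
\[
M=\frac1m\sum_l(\Pj_U^\perp\Delta v_l)(\Pj_V^\perp v_l)^\tp.
\]
The entries of $\Pj_U$ and $\Pj_V$ are at most $\gamma/m$ in absolute value. Thus $\Pj_U^\perp$ and $\Pj_V^\perp$ have norm at most $1+\gamma$ on both $\ell_1$ and $\ell_\infty$. Also $\|\Delta v_l\|_{\ell_1}\le\sqrt\gamma\,m^2\|\Delta\|_\square$. Hence $|M_{ij}|\le x_i$ for numbers with $\sum_ix_i\lesssim m\|\Delta\|_\square$. Exchanging rows and columns gives $|M_{ij}|\le y_j$ with $\sum_jy_j\lesssim m\|\Delta\|_\square$. Therefore
\[
\|M\|_F^2\le\sum_{i,j}x_iy_j\lesssim m^2\|\Delta\|_\square^2.
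\]

Now fix $K\in\calK$. Let $\mu$ be the matrix of embeddings of $\rho$, and $\mu^\perp=\Pj_U^\perp\mu\Pj_V^\perp$. The entries of $\mu$ span at most $\gamma^2$ dimensions of $\mathcal H_K$. Sum the last display over $f$ in an orthonormal basis of that span, and use \eqref{eq:cut}. This gives
\begin{equation}\label{eq:bias}
m^{-2}\|\mu^\perp\|_F^2\lesssim\epsilon^2+(pm)^{-2}.
\end{equation}

\paragraph{The fit.}
Condition on $\Omega_1$ and on Steps 1 and 2. Each entry outside $\Omega_1$ lies in $\Omega_2$ independently, with a probability between $p/2$ and $p$. Write $X\in\calT$ as the orthogonal sum of $\Pj_UX$, whose columns lie in $U$, and $\Pj_U^\perp X$, whose rows lie in $V$. Incoherence gives
\[
\sum_{e\in\Omega_1}X_e^2\le2\cdot\frac\gamma m\cdot2p_1m\,\|X\|_F^2\le\frac14\|X\|_F^2.
\]
The left side of \eqref{eq:gram} therefore has mean at least $(3p/8)\|X\|_F^2$. Each of its terms is at most $(2\gamma/m)\|X\|_F^2$. By (F4), condition \eqref{eq:gram} holds with probability $1-O(m^{-3})$.

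Let $\hat\mu$ be the embedding of $\hat\rho$, and $\xi_e$ the embedding of $\hat P_e-\rho_e$. The $\xi_e$ are independent and centered, with $\EE\|\xi_e\|^2\le1/N$. Let $\Pi_2$ be the orthogonal projection of $\R^{\Omega_2}$ onto $\calT|_{\Omega_2}$, which has rank at most $2\gamma m$. On $\Omega_2$ we have $\hat\mu-(\mu-\mu^\perp)=\Pi_2(\mu^\perp+\xi)$. Under \eqref{eq:gram}, then,
\[
\frac p8\|\hat\mu-(\mu-\mu^\perp)\|_F^2\le2\sum_{e\in\Omega_2}\|\mu^\perp_e\|^2+2\|\Pi_2\xi\|^2.
\]
The right side has expectation at most $2p\|\mu^\perp\|_F^2+4\gamma m/N$.

This last bound holds whichever pair was chosen, and $\|\mu^\perp\|_F\le\|\mu\|_F\le m$. So the exceptional events above, including those on which $\hat\rho=0$, contribute $O(m^{-3})$ to the risk. With \eqref{eq:bias},
\[
R_\calK(\hat\rho)\lesssim\epsilon^2+(pm)^{-2}+(pmN)^{-1}+m^{-3}\lesssim\epsilon^2+m/n,
\]
because $N\le pm$. Take $\epsilon^2=\epsilon_\calK^2(\nu,t)+m/n$. \qed

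\subsection{Proof of Theorem~\ref{thm:all}}
Write $R=R_\calK(\hat\rho)/\alpha^2$, and let $z=uv^\tp$ with $u,v$ uniform and independent.

For the term $m/n$, let $\rho_e$ put mass $(1+\sigma\delta z_e)/2$ on the point $(1,\sigma)$, where $\delta^2=cm/n$ with $c$ small. The joint law of $z$ and the data has divergence at most $n\delta^2$ from the law with $\delta=0$. Apply Lemma~\ref{lem:dist} and (F1) to the span of $\hat A_{\psi_1}$. With probability at least $1/2$ we get $\|\hat A_{\psi_1}/\alpha-\delta z\|_F^2\ge\delta^2m^2/6$. Hence $R\gtrsim m/n$. This proves the theorem for $q<m$, so assume $q\ge m$.

\paragraph{The prior.}
We use paired symbols as in \citet{paninski}, hidden among heavy symbols as in \citet{batu} and \citet{dk}. For a large $C_0$ and then a small $c_0$, put
\[
\lambda=\frac{C_0n}q,\qquad\delta^2=c_0\min\Bigl\{1,\frac{\sqrt{mq}}n+\frac{q\sqrt m}{n^{3/2}}\Bigr\}.
\]
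If $\lambda<1/2$, each $x\in[q]$ is independently \emph{heavy} with probability $\lambda$ and is otherwise \emph{light}. If $\lambda\ge1/2$, all are light. A heavy $x$ has $\lambda_x=1$ and $w_x=0$. A light $x$ has $\lambda_x=\lambda$ and an independent uniform sign $w_x$. With $\Lambda=\sum_x\lambda_x$, set
\[
\rho_e(x,\sigma)=\frac{\lambda_x}\Lambda\cdot\frac{1+\sigma\delta w_xz_e}2.
\]
This has the form \eqref{eq:block}, and $A_{f_w}=\alpha\delta\kappa z$, where $\kappa$ is the total mass of the light symbols. With probability $1-o(1)$, at least $q/3$ symbols are light and at most $2q\lambda$ are heavy. In that case $\Lambda\ge C_0n/3$ and $\kappa\ge1/7$.

\paragraph{A Poisson experiment.}
Let $\Omega'$ be a uniform set of $\lceil1.2pm^2\rceil$ entries. Give each $e\in\Omega'$ an independent $\mathrm{Poisson}(\Lambda/|\Omega'|)$ number of draws from $\rho_e$. Draw $b\sim\mathrm{Bin}(m^2,p)$, and let $S$ be the event that at least $b$ entries have $N$ or more draws. For large $C_0$, $\Pr(S)=1-o(1)$. On $S$, pick $b$ such entries at random, keep $N$ random draws from each, and run $\hat\rho$. Given $\rho$, $b$ and $S$, its input has the law of the original data given $|\Omega|=b$. So its expected loss on $S$ is at most its expected loss in the original model.

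Let $\mathcal D$ denote the Poisson data together with $\Omega'$ and all auxiliary randomness. Define a linear map $B:\R^q\to\R^{m\times m}$ by $B\zeta=\hat A_{f_\zeta}/\alpha$ on $S$, and $B=0$ otherwise. It is a function of $\mathcal D$. Define $B^*\zeta=A_{f_\zeta}/\alpha$ likewise. Let $S'$ be the event that $S$ holds and $z$ is balanced. Apply the risk bound first with $f_w$, and then with $f_\zeta$ for an independent uniform $\zeta\in\{\pm1\}^q$:
\begin{equation}\label{eq:two}
\EE\,1_{S'}\|Bw-\delta\kappa z\|_F^2\le m^2R,\qquad\EE\,1_{S'}\|B-B^*\|_{\rm HS}^2\le m^2R.
\end{equation}
When at least $q/3$ symbols are light, $\|B^*\|_{\rm HS}^2\le3\delta^2m^2/q\le3\delta^2m$.

Let $\bar w$ and $\bar\kappa$ be the conditional means of $w$ and $\kappa$ given $(\mathcal D,z)$. Since $S'$ is determined by $(\mathcal D,z)$, Jensen's inequality shows that the first bound in \eqref{eq:two} also holds with $(\bar w,\bar\kappa)$ in place of $(w,\kappa)$. By Markov's inequality, $\bar\kappa\ge1/8$ with probability $1-o(1)$.

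\paragraph{The conditional mean is almost linear in $z|_{\Omega'}$.}
Given $z$ and $\Omega'$, the parameters and data of different symbols are independent. A symbol $x$ appears $k\sim\mathrm{Poisson}(\lambda_x)$ times, at uniform positions $e_1,\dots,e_k\in\Omega'$, with signs $\sigma_1,\dots,\sigma_k$. Let $\mathbb P_0$ be the law in which all these signs are replaced by fair ones. Under $\mathbb P_0$, the data $\mathcal D$ are independent of $z$.

Let $\theta_k$ be the probability that $x$ is light given $k$, and put $y_l=\sigma_lz_{e_l}$. Expand
\[
\prod_{l\le k}(1+\delta y_l)=1+G_1+G_{\rm ev}+G_{\rm od},\qquad G_1=\delta\sum_ly_l,
\]
where $G_{\rm ev}$ and $G_{\rm od}$ collect the terms of even degree at least $2$ and of odd degree at least $3$. Average over the type and the sign of $x$. The likelihood ratio of its data with respect to $\mathbb P_0$ is $L=1+\theta_kG_{\rm ev}$, and $L\bar w_x=\theta_k(G_1+G_{\rm od})$. Hence
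\begin{equation}\label{eq:lin}
\bar w_x=\theta_kG_1+h_x,\qquad h_x=\theta_kG_{\rm od}-\bar w_x\theta_kG_{\rm ev}.
\end{equation}
The monomials in the $y_l$ are orthonormal under $\mathbb P_0$, so
\[
\chi:=\EE_0\,\theta_k^2(G_{\rm ev}^2+G_{\rm od}^2)=\EE\,\theta_k^2\bigl[(1+\delta^2)^k-1-k\delta^2\bigr].
\]

If $\lambda\ge1/2$, then $q\le2C_0n$, so $\lambda\delta^2\le Cc_0\sqrt{m/q}\le1$. In this case $\chi=e^{\lambda\delta^2}-1-\lambda\delta^2\le\lambda^2\delta^4$. If $\lambda<1/2$, then $\delta^2\le2c_0q\sqrt m/n^{3/2}$, and
\[
\Pr(k)\,\theta_k^2\le\frac{(\lambda^k/k!)^2}{\lambda e^{-1}/k!},\qquad\text{so}\qquad
\chi\le\frac{e^{1+\lambda^2}}\lambda\bigl(e^{\lambda^2\delta^2}-1-\lambda^2\delta^2\bigr)\le4\lambda^3\delta^4.
\]
In both cases $q\chi\le Cc_0^2m$. This has two consequences. First, the law $\mathbb P$ of $(z,\mathcal D)$ satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P\|\mathbb P_0)\le q\,\EE_0(L-1)^2\le Cc_0^2m.
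\end{equation}
Second, $|\bar w_x|\le1$ gives $\EE_0h_x^2\le2\chi$, and so
\[
\EE\min\{h_x^2,|h_x|\}\le\EE_0h_x^2+\EE_0|L-1||h_x|\le4\chi.
\]
For small $c_0$, the sum $H=\sum_x\min\{h_x^2,|h_x|\}$ is at most $m$ with probability at least $0.9$. On that event the Euclidean norm of $h$ is at most $\sqrt H+H\le2m$.

\paragraph{The subspace.}
The vector of leading terms $\theta_kG_1$ in \eqref{eq:lin} equals $J(z|_{\Omega'})$ for a linear map $J$ determined by $\mathcal D$. Let $\calL$ be spanned by the range of $BJ$ and the top $\lfloor m^2/20\rfloor$ left singular vectors of $B$. It is a function of $\mathcal D$ and has dimension at most $2m^2/3$. The remaining singular values of $B$ are at most $\sqrt{20}\,\|B\|_{\rm HS}/m$. Therefore
\[
\delta\bar\kappa\dist(z,\calL)\le\|B\bar w-\delta\bar\kappa z\|_F+\frac{\sqrt{20}}m\|B\|_{\rm HS}\|h\|.
\]
By Lemma~\ref{lem:dist}, (F1) and \eqref{eq:kl}, $\dist^2(z,\calL)\ge m^2/6$ with probability at least $0.9$ when $c_0$ is small. Each of $1_{S'}\|B\bar w-\delta\bar\kappa z\|_F^2$ and $1_{S'}\|B-B^*\|^2_{\rm HS}$ is at most $10m^2R$ with probability at least $0.9$. So all the events named above hold together with positive probability, which gives
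\[
\frac{\delta m}{8\sqrt6}\le m\sqrt{10R}+2\sqrt{20}\,\bigl(m\sqrt{10R}+\delta\sqrt{3m}\bigr).
\]
For large $m$ this yields $R\gtrsim\delta^2$. \qed

\subsection{Proof of Corollary~\ref{cor}}
For the upper bounds, we bound the testing radius and apply Theorem~\ref{thm:upper}. The radius is at most $2$, so we may assume $t\le\nu$.

(a) For one kernel, the MMD between $P$ and the empirical measure of $\nu$ draws has mean at most $\nu^{-1/2}$ and bounded differences $2/\nu$. By McDiarmid's inequality and a union bound, thresholding the empirical $\MMD_\calK$ gives $\epsilon_\calK^2(\nu,t)\lesssim(t+\log|\calK|)/\nu$. The lower bound is Theorem~\ref{thm:all} with $\alpha=1$.

(b) Here $\MMD_\calK(P,Q)=\|P-Q\|_1$, so (F6) gives the upper bound. For the lower bound, apply Theorem~\ref{thm:all} with $\lfloor q/2\rfloor$ pairs and $\alpha=1$. On an infinite space the number of pairs is arbitrary.

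(c) Place $2q$ disjoint balls of radius $h\asymp q^{-1/d}$ in the cube. On the ball with center $y_0$, take the bump $\frac12(h^s-\|y-y_0\|^s)_+$. Any combination of the bumps with coefficients in $[-1,1]$ is $s$-H\"older with constant one. Let $\psi_x$ be the difference of the two bumps in the $x$th pair. Theorem~\ref{thm:all} applies with $\alpha\asymp q^{-s/d}$. Take $q=1$ and $q=\lceil n^{3/2}/\sqrt m\rceil$.

For the upper bound we test at several scales, as in \citet{doba}. Let $P_l,Q_l$ be the distributions induced on the dyadic cubes of side $2^{-l}$. Every $f\in\calF$ is $s$-H\"older. Telescoping its piecewise constant approximations gives
\[
\MMD_\calK(P,Q)\lesssim2^{-Js}+\sum_{l=1}^J2^{-ls}\|P_l-Q_l\|_1.
\]
Choose the least $J$ with $2^{Jd}\ge\nu^{3/2}/\sqrt t$, so that $J\lesssim\log m$. Run the test of (F6) at every scale with error probability $e^{-2t}$, and reject if any run rejects. The level is at most $Je^{-2t}\le e^{-t}$.

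Let $\epsilon_l^2$ be the threshold in (F6) for $q=2^{ld}$. Each of the three terms of $2^{-2ls}\epsilon_l^2$ is geometric in $l$. Each is $O(t/\nu)$ at $l=0$ and $O(2^{-2Js})$ at $l=J$. Hence $\epsilon_\calK^2(\nu,t)\lesssim J^2\{t/\nu+(t/\nu^3)^{s/d}\}$. \qed

\subsection{Auxiliary Lemmas}
The first lemma is a case of the distance estimates for random tensors in \citet{versh}.

\begin{lemma}\label{lem:dist}
Let $\calL\subseteq\R^{m\times m}$ be a subspace of dimension at most $2m^2/3$. For uniform independent $u,v\in\{\pm1\}^m$, we have $\Pr\{\dist^2(uv^\tp,\calL)<m^2/6\}\le e^{-cm}$.
\end{lemma}
\begin{proof}
The squared distance is a quadratic form $u^\tp M_vu$ with $0\preceq M_v\preceq mI$. Its trace is $\sum_i\dist^2(e_iv^\tp,\calL)=v^\tp Mv$, where $0\preceq M\preceq mI$ and $\tr M=\dim\calL^\perp\ge m^2/3$. Apply (F2) with $y=m^2/12$, first to $v$ and then to $u$.
\end{proof}

The test in Step 1 is designed for identically distributed draws, while our samples come from different entries. The next lemma shows that low rank makes the difference harmless. Its proof follows the Parseval method of \citet{zh}. Related bounds for permutation mixtures are given by \citet{han}.

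\begin{lemma}\label{lem:poisson}
Let $\tau_1,\dots,\tau_k$ be nonnegative measures of mass at most $1/2$ that span at most $D$ dimensions. Form a point process $\xi$ by including, independently for each $l$, at most one point, with sub-probability law $\tau_l$. Let $\xi'$ be a Poisson process with intensity $\tau=\sum_l\tau_l$. Then for every event $E$,
\[
\Pr(\xi\in E)\le2^{D/2}\Pr(\xi'\in E)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $g\cdot h=\int gh\,d\tau$ and $g_l=d\tau_l/d\tau$. For measurable $h$ with $-1\le h\le0$, put $\Phi_h(\xi)=e^{-\int h\,d\tau}\prod_{x\in\xi}(1+h(x))$. Then
\[
\EE\,\Phi_h(\xi')\Phi_{h'}(\xi')=e^{h\cdot h'},\qquad\EE\,\Phi_h(\xi)=F(h):=\prod_l(1+g_l\cdot h)e^{-g_l\cdot h}.
\]
Let $\Phi=\sum_ia_i\Phi_{h_i}$ be a finite real combination. Let $Z$ be a standard complex Gaussian vector in the complexified span of the $g_l$ and $h_i$, with the product extended bilinearly. Expanding in monomials gives $F(h_i)=\EE[F(Z)e^{\bar Z\cdot h_i}]$ and $\EE|\sum_ia_ie^{\bar Z\cdot h_i}|^2=\sum_{i,j}a_ia_je^{h_i\cdot h_j}$. By Cauchy--Schwarz,
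\[
|\EE\,\Phi(\xi)|^2\le\EE|F(Z)|^2\;\EE\,\Phi(\xi')^2.
\]

For complex $y$ we have $|(1+y)e^{-y}|^2=(1+2\,\mathrm{Re}\,y+|y|^2)e^{-2\,\mathrm{Re}\,y}\le e^{|y|^2}$. The operator $M=\sum_lg_lg_l^\tp$ has rank at most $D$. Its norm is at most $1/2$, since $\sum_l(\int h\,d\tau_l)^2\le\frac12\int h^2d\tau$. Hence
\[
\EE|F(Z)|^2\le\EE\exp\Bigl(\sum_l|g_l\cdot Z|^2\Bigr)=\det(I-M)^{-1}\le2^D.
\]
The functions $\Phi$ form an algebra of bounded functions that contains the constants and generates the $\sigma$-field. They are therefore dense in $L^2$ of the sum of the two laws, and the inequality extends to the indicator of $E$.
\end{proof}

\begin{lemma}\label{lem:tests}
In the setting of Theorem~\ref{thm:upper}, fix $\Omega_1$ with $n_1:=N|\Omega_1|\ge n/(16\gamma)$, and a set of at most $e^{t/40}$ contrasts. Call $\omega$ \emph{null} if $N\|\sum_e\omega_e\rho_e\|_1\le1$, and \emph{far} if $\sup_{f\in\calF}|\sum_e\omega_eA_f(e)|>\epsilon|\Omega_1|$. If $C_1$ is large and then $c_3$ is small, with probability $1-O(m^{-3})$ Step 1 rejects every far contrast in the set and no null one.
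\end{lemma}
\begin{proof}
Put $P_\omega^\pm=|\Omega_1|^{-1}\sum_e(1\pm\omega_e)\rho_e$. These are probability measures. For a contrast $\omega$, the kept samples with label $\pm1$ have intensity $(n_1/4)P_\omega^\pm$. By Lemma~\ref{lem:poisson} with $D=2\gamma^2$, any event for these labeled samples has probability at most $C$ times the square root of its probability under the Poisson process of the same intensity. We first work with the Poisson process.

Its unlabeled points $\mathbf x$ have intensity $\tau=(N/2)\sum_e\rho_e$, whatever $\omega$ is. Given $\mathbf x$, the labels are independent, and the label of a point $x$ has mean $\eta_\omega(x)$, where $\eta_\omega=d(\sum_e\omega_e\rho_e)/d(\sum_e\rho_e)$. Flipping labels with probability $1/4$ replaces $\omega$ by $\omega/2$.

\emph{Null contrasts.} With fair labels, $\EE\bar\phi\le\ell e^{-t}$, so rejection has probability at most $\ell e^{-t/2}$. For null $\omega$, the likelihood ratio against fair labels has second moment $\exp(\int\eta_\omega^2d\tau)\le\exp(\int|\eta_\omega|d\tau)\le e$. By Cauchy--Schwarz, rejection has Poisson probability at most $\sqrt{e\ell}\,e^{-t/4}$.

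\emph{Far contrasts.} Here $\MMD_\calK(P^+_{\omega/2},P^-_{\omega/2})>\epsilon$. For small $c_3$ we have $\ell\nu\le n_1/8$, so there are enough points for the batches except with probability $2e^{-n_1/32}$. Thus $\pi_\omega(\mathbf x)=\EE[\bar\phi\mid\mathbf x]$ satisfies
\[
\Pr\{\pi_\omega(\mathbf x)<1/2\}\le2\bigl(2^{-\ell}+2e^{-n_1/32}\bigr).
\]
The functions $\eta_\omega$ lie in the unit ball of a subspace of $L^\infty(\tau)$ of dimension at most $\gamma^2$. Those of the far contrasts therefore contain a $1/n_1$-net of size at most $(3n_1)^{\gamma^2}$. If $\mathbf x$ has at most $n_1$ points, passing to the nearest net element changes $\pi_\omega(\mathbf x)$ by at most $1/4$. Let $G$ be the event that $\pi_\omega(\mathbf x)\ge1/4$ for every far $\omega$. It depends only on $\mathbf x$. Since $n_1\le m^3$, for large $C_1$ it fails with Poisson probability at most $m^{-6}$.

Fix $\mathbf x\in G$ and a far $\omega$. Let $\beta=\bigotimes\beta_l$ and $\beta'=\bigotimes\beta'_l$ be the laws of the labels before and after flipping. Every transition probability of the flip is at least $1/4$, and every atom of $\beta_l'$ is at most $3/4$. So the flip of label $l$ can be written as $\frac23\mathsf W_l+\frac13\beta'_l$, where $\mathsf W_l$ is a Markov kernel that carries $\beta_l$ to $\beta_l'$. In other words $\bar\phi=(\bigotimes\mathsf W_l)\mathsf T\phi$, where $\mathsf T$ is the operator of (F5) for $\beta'$ and $\theta=2/3$. Jensen's inequality and (F5) give
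\[
\EE_\beta\,\bar\phi^{-1/5}\le\EE_{\beta'}(\mathsf T\phi)^{-1/5}\le\frac1{\EE_{\beta'}\phi^{1/5}}\le\frac1{\pi_\omega(\mathbf x)}\le4.
\]
Hence the event that $G$ holds and $\omega$ is not rejected has Poisson probability at most $4e^{-t/10}$.

Now transfer each of these bounds to the actual samples by Lemma~\ref{lem:poisson}. The kept samples are the same for all contrasts, so the failure of $G$ is counted only once. The total probability of error is at most
\[
Cm^{-3}+Ce^{t/40}\bigl(\ell^{1/4}e^{-t/8}+e^{-t/20}\bigr)=O(m^{-3}).\qedhere
\]
\end{proof}

\end{document}
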